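\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\Mcal}{\mathcal{M}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\cond}{cond}

\title{Least Squares over Nonconvex $\ell_p$ Balls: Optimality Conditions, a Sharp Threshold and Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies whether the local minimizers of a least squares problem over an $\ell_p$ ball ($0<p<1$) can be recognized and computed. Recognition has a sharp threshold, at an explicit value $\kappa_p$ of the condition number of the Hessian on the support; for instance, $\kappa_{1/2}=(11+3\sqrt{17})/2$. Below $\kappa_p$, the number of degenerate directions at a local minimizer is bounded independently of the dimension, and strict local optimality of any given order can be decided in polynomial time at points with a positive multiplier. Above $\kappa_p$, the degeneracy is unbounded, and both this question and local optimality itself are complete for the universal theory of the reals. We also prove that finding a point near any local minimizer is NP-hard, and that finding an approximate KKT point is CLS-hard. All results hold for every fixed rational $p\in(0,1)$, with no constraint other than the ball.
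\end{abstract}

\section{Introduction}

The $\ell_p$ quasi-norm with $0<p<1$ is a standard device for obtaining sparse solutions. It can be added to the loss as a penalty, or it can be bounded by a prescribed budget. The second use is much less understood than the first, although it is the natural one in several settings. Here are two of them.

\emph{Example 1} (Regression with weak sparsity). Suppose that the unknown vector in a linear model belongs to an $\ell_p$ ball. Under suitable conditions on the design matrix, the least squares estimator over that ball attains the minimax rate \cite{RWY}.

\emph{Example 2} (Sparse coding and compressed sensing). A sparse vector is reconstructed from measurements $b\approx Ax$ by minimizing the residual over an $\ell_p$ ball \cite{BR,WGWL}. The matrix $A$ is usually assumed to have a restricted isometry constant $\delta<1$. On every small support, the condition number of $A^TA$ is then at most $(1+\delta)/(1-\delta)$.

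With $f(x)=\frac12\|Ax-b\|^2$, the penalized and the constrained problems are
\begin{equation}\label{P1}\tag{$\mathscr P_1$}
\min\ f(x)+\lambda\|x\|_p^p
\end{equation}
and
\begin{equation}\label{P2}\tag{$\mathscr P_2$}
\min\ f(x)\quad\text{s.t. }\ \|x\|_p^p\le\theta,
\end{equation}
where $\lambda,\theta>0$. They are the basic cases of the two problem classes of Wang, Gao, Wang and Liu \cite{WGWL}, who sought verifiable conditions characterizing local minimizers. At first order, the two classes have parallel theories. Beyond first order, \eqref{P1} remains simple: its local minimizers are exactly the stationary points with a positive definite Hessian on the support \cite[Theorem 3.2]{HLMY}. We ask whether \eqref{P2} also admits a verifiable characterization, and whether its local minimizers, or at least its Karush--Kuhn--Tucker (KKT) points, can be computed efficiently.

\subsection{Literature review}

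The normal cone of the $\ell_p$ ball and the KKT and sequential optimality conditions for \eqref{P2} are given in \cite{WGWL}. First-order conditions for more general non-Lipschitz objectives appear in \cite{GY,KM}. Yukawa and Amari \cite{YA} compared \eqref{P1} and \eqref{P2} and observed that their local minimizers differ. Algorithms that approach stationary points over the $\ell_p$ ball are developed in \cite{YWW,WYJ,YWZW}.

Global $\ell_p$ minimization is strongly NP-hard \cite{GJY,CGWY}. This says nothing about local solutions. Indeed, a local minimizer of $\|x\|_p^p$ under linear equations can be found in polynomial time \cite{GJY}, and the origin is always a local minimizer of \eqref{P1}.

For nonconvex quadratic programs and for quartic polynomials, recognizing a local minimizer is coNP-hard \cite{MK}; see \cite{AG} for fourth-order optimality. For quadratic programs over polytopes, finding a local minimizer is NP-hard \cite{AZ} and finding a KKT point is CLS-complete \cite{FGHS}, already with two negative eigenvalues \cite{KPP}. These results use a nonconvex objective that can be designed freely. In \eqref{P2} the objective is convex, and the feasible set is fixed up to scaling. To our knowledge, the complexity of the local questions for \eqref{P2} has not been determined before.

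\subsection{Contributions}

Our first result is that the verification of local optimality changes character at the condition number
\begin{equation}\label{kappap}
\kappa_p:=1+(2-p)\tau_p,\qquad \tau_p:=\frac{1+p+\sqrt{(1+p)^2+8(1-p)^2}}{2(1-p)^2}.
\end{equation}
Fix $\kappa$, and consider KKT points with a positive multiplier at which the Hessian of $f$ on the support has condition number at most $\kappa$.

If $\kappa<\kappa_p$, the second-order condition at a local minimizer can be degenerate only on a subspace of bounded dimension (Theorem~\ref{thm.corank}). As a result, strict local optimality of order $k$ can be decided in time polynomial in $k$ and the input size (Theorem~\ref{thm.test}). Since $\kappa_p>5$ for all $p$, this covers Example 2 whenever $\delta\le2/3$.

If $\kappa>\kappa_p$, there is no bound on that dimension. Deciding optimality of order four, or local optimality itself, is then $\forall\R$-complete (Theorem~\ref{thm.hard}). Thus optimality has no polynomial-time checkable certificates unless $\mathrm{NP}=\mathrm{coNP}$, and non-optimality has none unless $\mathrm{NP}=\exists\R$. The second obstruction does not occur even in nonconvex quadratic programming.

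We then turn to computation, where an algorithm is free to return any local solution, with any support. We construct instances in which all KKT points are governed by a prescribed quartic polynomial. It follows that finding a point near a local minimizer is NP-hard (Theorem~\ref{thm.np}), and that finding an approximate KKT point is CLS-hard (Theorem~\ref{thm.cls}).

Some questions remain open. We do not settle the case $\kappa=\kappa_p$. Every strict local minimizer has a finite order, but we have no polynomial bound on it, so we do not claim that local optimality without a specified order is in P below $\kappa_p$. The two results on computation use condition numbers that grow with the instance.

\subsection{Notation and preliminary}

The rational exponent $p\in(0,1)$ is fixed. Let $\phi(x)=\|x\|_p^p$ and $\Theta=\{x\in\R^n\mid\phi(x)\le\theta\}$. The support of $x$ is $\Ncal(x)$. We write $\bar\Ncal=\Ncal(\bar x)$ and denote its complement by $\bar\Zcal$. The vector of ones is $\one$, the coordinate vectors are $e_i$, and powers of vectors are taken entrywise. The norm $\|\cdot\|$ is the Euclidean norm, or the operator norm for Hessians.

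We let $f$ be any convex quadratic function, and denote its Hessian by $H$. Complexity refers to the Turing model with rational data. All our hard instances have $H\succ0$. Up to a constant they can be written as $\frac12\|Ax-b\|^2$, with rational $A$ and $b$, in polynomial time: take an $LDL^T$ factorization and write each pivot as a sum of rational squares using binary expansion.

By \cite[Theorem 2.2]{WGWL}, the normal cone $N_\Theta(x)$ is $\{0\}$ in the interior of $\Theta$, while on the boundary $\partial\Theta$,
\[
N_\Theta(x)=\{v\mid \text{there is } y\ge0 \text{ with } v_i=y\sign(x_i)|x_i|^{p-1}\text{ for all } i\in\Ncal(x)\}.
\]

\begin{definition}
\begin{enumerate}
\item[(a)] A point $x\in\Theta$ is an \emph{$\epsilon$-KKT point} if $-\nabla f(x)$ is within distance $\epsilon$ of $N_\Theta(x)$. For $\epsilon=0$ it is a \emph{KKT point}, and on $\partial\Theta$ the corresponding $y$ is its \emph{multiplier}.
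\item[(b)] Let $k\ge2$. A point $\bar x\in\Theta$ is a \emph{minimizer of order $k$} \cite{Stu} if, for some $c>0$, we have $f(x)\ge f(\bar x)+c\|x-\bar x\|^k$ for all $x\in\Theta$ near $\bar x$.
\item[(c)] A \emph{$\kappa$-instance} consists of $f$, $\theta$ and a KKT point $\bar x\in\partial\Theta$ with multiplier $y>0$, such that $H_{\bar\Ncal\bar\Ncal}\succ0$ and $\cond(H_{\bar\Ncal\bar\Ncal})\le\kappa$.
\end{enumerate}
\end{definition}

Every local minimizer is a KKT point \cite[Theorem 2.3]{WGWL}. Every strict local minimizer has some finite order, by the \L ojasiewicz inequality.

The class $\exists\R\supseteq\mathrm{NP}$ consists of the problems that reduce in polynomial time to the existential theory of the reals, and $\forall\R$ consists of their complements. The class CLS equals $\mathrm{PPAD}\cap\mathrm{PLS}$. We use three published facts.
\begin{enumerate}
\item[(F1)] Deciding whether rational polynomials of degree at most two have a common zero in the closed unit ball is $\exists\R$-complete \cite{Sch}.
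\item[(F2)] A first-order sentence over $\R$ with a fixed number of variables can be decided in time polynomial in its length and its degrees. Eliminating one block of $l$ quantified variables from a formula with one free variable, degrees at most $k\ge2$ and coefficient bit size $L$ produces polynomials of coefficient bit size $Lk^{O(l)}$ \cite[Chapter 14]{BPR}.
\item[(F3)] The following problem is CLS-hard \cite{FGHS}. Given a quadratic polynomial $g$ and $\delta>0$ in binary, find $w\in[-1,1]^N$ such that $\nabla_ig(w)\le\delta$ whenever $w_i>-1$, and $\nabla_ig(w)\ge-\delta$ whenever $w_i<1$.
\end{enumerate}

\section{Higher-order optimality conditions}

In this section we derive a fourth-order necessary condition, and then treat the two sides of the threshold. Note that $\tau_p$ is the positive root of
\begin{equation}\label{root}
(1-p)^2\tau^2-(1+p)\tau-2=0.
\end{equation}

\subsection{Basic properties}

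Let $\bar x\in\partial\Theta$ be a KKT point with multiplier $y>0$. After changing the signs of some variables, $\bar x\ge0$. Near $\bar x$, the set $\Mcal=\{x\in\partial\Theta\mid x_{\bar\Zcal}=0\}$ is an analytic manifold.

\begin{lemma}\label{lem.reduce}
The point $\bar x$ is a local minimizer of $f$ on $\Theta$ if and only if it is one on $\Mcal$. The same holds for minimizers of order $k$.
\end{lemma}
\begin{proof}
For $x\in\Theta$ near $\bar x$, choose $t\ge0$ such that $x'=(1+t)(x_{\bar\Ncal},0)\in\Mcal$. Then $t\to0$ as $x\to\bar x$. Since $\|x_{\bar\Zcal}\|_p^p\le\theta-\phi(x_{\bar\Ncal})=O(t)$, we have $x_{\bar\Zcal}=o(t)$, and so $x-x'=-t\bar x+o(t)$. As $\nabla f(\bar x)^T\bar x=-y\theta$,
\[
f(x)-f(x')=ty\theta+o(t)\ge c\|x-x'\|
\]
for some $c>0$. This gives the ``if'' statements, and the converses are trivial.
\end{proof}

We may therefore delete the zero variables and assume $\bar x>0$. For $t\ge-1$ define
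\[
\chi(t)=\frac{1+pt-(1+t)^p}{p(1-p)}=\frac{t^2}2-a_3t^3+a_4t^4+O(t^5),\qquad a_3=\frac{2-p}6,\quad a_4=\frac{(2-p)(3-p)}{24}.
\]
Let $D$ be the diagonal matrix with entries $D_i=y(1-p)\bar x_i^{p-2}$, so that $\nabla f(\bar x)=-D\bar x/(1-p)$. For small $h$, the condition $\bar x+h\in\Mcal$ is equivalent to
\begin{equation}\label{constraint}
\frac{\bar x^TDh}{1-p}=\sum_iD_i\bar x_i^2\,\chi(h_i/\bar x_i).
\end{equation}
With $W=H-D$, it follows that on $\Mcal$
\begin{equation}\label{expansion}
f(\bar x+h)-f(\bar x)=\frac12h^TWh+a_3\sum_i\frac{D_ih_i^3}{\bar x_i}-a_4\sum_i\frac{D_ih_i^4}{\bar x_i^2}+O(\|h\|^5).
\end{equation}
The tangent space of $\Mcal$ is $T=\{h\mid\bar x^TDh=0\}$. The second-order necessary condition says that $W$ is positive semidefinite on $T$. We call the dimension of the kernel of this form on $T$ the \emph{corank} of $\bar x$. That kernel is $\{u\in T\mid Wu\in\R D\bar x\}$, so it contains
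\[
U=\{u\in T\mid Wu=0\}
\]
as a subspace of codimension at most one.

\begin{proposition}\label{prop.fourth}
Suppose that $\bar x$ is a local minimizer. If $u\in U$ and $\bar x^TDw=\frac{1-p}2u^TDu$, then
\begin{equation}\label{fourth}
\frac{w^TWw}{2-p}+\sum_i\frac{D_iu_i^2w_i}{\bar x_i}-\frac{3-p}{12}\sum_i\frac{D_iu_i^4}{\bar x_i^2}\ge0.
\end{equation}
\end{proposition}
\begin{proof}
The vector $tu+t^2w$ satisfies \eqref{constraint} up to $O(t^3)$. By the implicit function theorem, there is an analytic curve $h(t)=tu+t^2w+O(t^3)$ satisfying it exactly. Insert this curve in \eqref{expansion}. Since $Wu=0$, the result starts at order $t^3$, and its $t^4$ coefficient is $(2-p)/2$ times the left side of \eqref{fourth}. Local optimality forces the $t^3$ coefficient to vanish and the $t^4$ coefficient to be nonnegative.
\end{proof}

\subsection{Optimality conditions below the threshold}

We now average \eqref{fourth} over a suitable ellipsoid in $U$. The fourth-moment identity used here is the one behind the Welch bound \cite{Wel}.

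\begin{theorem}\label{thm.corank}
Let $1\le\kappa<\kappa_p$, and put
\[
\tau=\frac{\kappa-1}{2-p},\qquad \rho=\frac{(1+(1-p)\tau)^2}{3+(3-p)\tau}.
\]
Then $\rho<1$. If the point $\bar x$ of a $\kappa$-instance is a local minimizer, its corank is at most $2/(1-\rho)$.
\end{theorem}
\begin{proof}
The inequality $\rho<1$ says that the left side of \eqref{root} is negative, which holds since $0\le\tau<\tau_p$. Scale $f$ so that $I\preceq H\preceq\kappa I$. Let $d=\dim U$. The corank is at most $d+1$, so we may assume $d\ge2$.

Suppose that $D_j\ge\kappa$ for some $j$. Choose $0\ne u\in U$ with $u_j=0$, and let $w$ be the multiple of $e_j$ required in Proposition~\ref{prop.fourth}. The three terms of \eqref{fourth} are then nonpositive, zero and negative, a contradiction. Hence all the numbers
\[
\tau_i=\frac{\kappa-D_i}{(2-p)D_i}
\]
are positive. Moreover, $w^TWw\le(2-p)\sum_iD_i\tau_iw_i^2$ for every $w$.

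Put $S=\sum_iD_i\bar x_i^2/\tau_i$, and consider the ellipsoid of all $u\in U$ with
\begin{equation}\label{ellipsoid}
\sum_iD_i\Big(1-p+\frac1{\tau_i}\Big)u_i^2=S.
\end{equation}
For such $u$, the vector with entries $w_i=(\bar x_i-u_i^2/\bar x_i)/(2\tau_i)$ satisfies $\bar x^TDw=\frac{1-p}2u^TDu$. Also
\[
\tau_iw_i^2+\frac{u_i^2w_i}{\bar x_i}=\frac1{4\tau_i}\Big(\bar x_i^2-\frac{u_i^4}{\bar x_i^2}\Big).
\]
Thus \eqref{fourth} gives
\begin{equation}\label{pointwise}
S\ge\sum_iD_i\,\frac{3+(3-p)\tau_i}{3\tau_i}\,\frac{u_i^4}{\bar x_i^2}.
\end{equation}

The ellipsoid is a linear image of the unit sphere of $\R^d$. Give it the image of the uniform distribution. Each $u_i$ is a linear form on that sphere, so with $m_i=\mathbb E u_i^2$ and $\gamma=d/(d+2)$ we have $\mathbb Eu_i^4=3\gamma m_i^2$. Average \eqref{pointwise}, multiply by $S=\sum_iD_i\bar x_i^2/\tau_i$, and apply the Cauchy--Schwarz inequality. This yields
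\[
S\ge\sum_iD_im_i\,\frac{\sqrt{\gamma(3+(3-p)\tau_i)}}{\tau_i}.
\]
Comparing with the average of \eqref{ellipsoid}, we obtain
\begin{equation}\label{jensen}
\sum_iD_im_i\,g(\tau_i)\le(1-p)\sum_iD_im_i,
\end{equation}
where
\[
g(t)=\frac{\sqrt{\gamma(3+(3-p)t)}-1}{t}=\frac{\sqrt{3\gamma}-1}t+\frac{\gamma(3-p)}{\sqrt{\gamma(3+(3-p)t)}+\sqrt{3\gamma}}.
\]
As $3\gamma\ge1$, the second expression shows that $g$ is convex and decreasing on $(0,\infty)$.

For $u\in U$ we have $u^TDu=u^THu\ge\|u\|^2$. Hence $\sum_im_i\le\sum_iD_im_i$, and
\[
\sum_iD_im_i\tau_i=\frac{\kappa\sum_im_i-\sum_iD_im_i}{2-p}\le\tau\sum_iD_im_i.
\]
Jensen's inequality and \eqref{jensen} now give $g(\tau)\le1-p$, that is, $d/(d+2)\le\rho$. Therefore $d+1\le(1+\rho)/(1-\rho)$.
\end{proof}

The bound leads to an efficient test that is both necessary and sufficient.

\begin{theorem}\label{thm.test}
Fix $\kappa<\kappa_p$. Given a rational $\kappa$-instance and $k\ge2$, one can decide whether $\bar x$ is a minimizer of order $k$ in time polynomial in $k$ and the input size.
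\end{theorem}
\begin{proof}
As above, assume $\bar x>0$. The numbers $\bar x_i^p$ are rational. Indeed, an automorphism of the field of algebraic numbers multiplies each of these positive numbers by a root of unity and fixes their sum $\theta$, so it fixes each of them. Thus $y$, $D$ and $W$ are rational and can be computed exactly.

Reject if $W$ is not positive semidefinite on $T$, or if the corank $d$ exceeds the bound of Theorem~\ref{thm.corank}. Otherwise, accept if $d=0$. In the remaining case write
\[
x=\bar x+Bu+Cv+\sigma\bar x,\qquad u\in\R^d,
\]
where the columns of $B$ are a rational basis of the kernel and those of $C$ complete it to a basis of $T$. Then $(u,v)$ are local coordinates on $\Mcal$, and $C^TWC\succ0$. For small $u$, let $v(u)$ be the minimizer of $f$ over small $v$, and let $f(\bar x)+\psi(u)$ be the minimum value. These functions are analytic, and locally
\[
f(x)-f(\bar x)\ge\psi(u)+c\|v-v(u)\|^2
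\]
with $c>0$. Consequently $\bar x$ is a minimizer of order $k$ if and only if $0$ is one for $\psi$, or equivalently for its Taylor polynomial $\psi_k$ of degree $k$. This is a first-order sentence in $d+2$ variables. By (F2), it remains only to compute $\psi_k$.

The minimizer and its multiplier $y'$ solve
\[
[\,C\ \ \bar x\,]^T\big(\nabla f(x)+y'x^{p-1}\big)=0,\qquad\phi(x)=\theta.
\]
The Jacobian in the unknown $\zeta=(v,\sigma,y'-y)$ is nonsingular at the origin, because $C^TWC\succ0$, $C^T\bar x^{p-1}=0$ and $\bar x^T\bar x^{p-1}=\theta$. Truncate the binomial series at degree $k$ and multiply by the inverse Jacobian. The system becomes $\zeta=\mathcal G(u,\zeta)$, where the polynomial map $\mathcal G$ has no constant term and no term linear in $\zeta$ alone. It can be evaluated with polynomially many ring operations. Starting from $0$, $k$ iterations determine $\zeta(u)$ through degree $k$, and hence $\psi_k$. We compute with series truncated at degree $k$, each of which has at most $(k+1)^d$ coefficients.

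Finally we bound the bit sizes. There is an integer $N$ of polynomial bit size that is a common denominator of the coefficients of $\mathcal G$ and exceeds the sum of their absolute values. By induction, the degree-$j$ coefficients of every iterate lie in $N^{1-2j}\mathbb Z$. Also by induction, the entries of the untruncated iterates are bounded by $1/N$ on the complex polydisc $|u_i|\le N^{-2}$. Cauchy's estimates then bound the degree-$j$ coefficients by $N^{2j}$.
\end{proof}

\subsection{Optimality conditions above the threshold}

All our hard instances come from one family. For $x=\one+h$, let $z$ be the orthogonal projection of $h$ onto $\one^\perp$ and let $s=\one^Th/(1-p)$. Given $K>0$ and a quadratic polynomial $\pi$ on $\one^\perp$, set
\begin{equation}\label{family}
f(\one+h)=\tfrac12\|h\|^2-s+4Ks^2+\pi(z),\qquad\theta=n.
\end{equation}
The Hessian is $I+\nabla^2\pi$ on $\one^\perp$, and it has the eigenvalue $1+8Kn/(1-p)^2$ along $\one$. For $x\ge0$,
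\begin{equation}\label{phis}
\phi(x)-n=p(1-p)\Big(s-\sum_i\chi(h_i)\Big).
\end{equation}

\begin{lemma}\label{lem.chart}
There are $r_0,C_0>0$, depending only on $p$, with the following property. For each $z\in\one^\perp$ with $\|z\|\le r_0$, exactly one $s\in[-r_0,r_0]$ gives a point $x(z)\in\partial\Theta$. The map $z\mapsto x(z)$ is analytic, and its derivative has norm at most $2$. Moreover,
\begin{equation}\label{Psi}
\Psi(z):=f(x(z))=\pi(z)+a_3\sum_iz_i^3+K\|z\|^4+R(z),
\end{equation}
where $R$ does not depend on $\pi$ and satisfies
\begin{align}
\|\nabla^jR(z)\|&\le C_0(1+K\|z\|)\|z\|^{4-j},\qquad j=0,1,2,\label{Rbound}\\
R(z)&=\frac{3a_3(1-p)}{2n}\|z\|^4-a_4\sum_iz_i^4+O\big((1+K)\|z\|^5\big).\label{Rjet}
\end{align}
\end{lemma}
\begin{proof}
By \eqref{phis}, we must solve $s=\sum_i\chi(h_i)$ with $h_i=z_i+(1-p)s/n$. For complex $|t|\le1/2$ we have $\chi(t)=O(|t|^2)$ and $\chi'(t)=O(|t|)$. So for small $r_0$ and complex $z$ with $\|z\|\le2r_0$, the right side is a contraction of the disc $|s|\le r_0$, uniformly in $n$. Its fixed point is holomorphic in $z$ and satisfies $s=\frac12z^Tz+O(\|z\|^3)$. Therefore $4s^2=(z^Tz)^2+O(\|z\|^5)$, and
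\[
\tfrac12h^Th-s=\sum_i\big(\tfrac12h_i^2-\chi(h_i)\big)
=a_3\sum_iz_i^3+\frac{3a_3(1-p)}{2n}(z^Tz)^2-a_4\sum_iz_i^4+O(\|z\|^5).
\]
All constants depend only on $p$. This proves \eqref{Rjet}, and \eqref{Rbound} for $j=0$, on the complex ball. The bounds on the derivatives follow from Cauchy's estimates, after decreasing $r_0$ if necessary.
\end{proof}

\begin{theorem}\label{thm.hard}
Fix $\kappa>\kappa_p$.
\begin{enumerate}
\item[(a)] Deciding whether the point $\bar x$ of a rational $\kappa$-instance is a local minimizer is $\forall\R$-complete. So is deciding whether it is a minimizer of order $k$, for every fixed $k\ge4$.
\item[(b)] There are $\kappa$-instances in which $\bar x$ is a local minimizer of arbitrarily large corank.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Each property has the form ``for some $r>0$, a universal statement holds'', where $r$ is the radius of the neighborhood and, for order $k$, also the growth constant. The statement is preserved when $r$ decreases. By (F2) and Cauchy's root bound, it suffices to test $r=2^{-2^N}$ for a polynomially bounded $N$. This number is defined by $N$ repeated squarings, so both problems are in $\forall\R$. (This argument is standard; see \cite{BC}.)

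For hardness, homogenize the system in (F1) with a variable $u_0$, and express the ball constraint as an equation with one slack variable. That equation forces $u_0\neq0$ at every nonzero solution. Hence it is $\exists\R$-hard to decide whether a system
\begin{equation}\label{system}
u^TS_ju=0,\qquad j=1,\dots,l,
\end{equation}
with rational symmetric matrices $S_j$ has a solution $0\ne u\in\R^m$. For $\xi=(u,v)\in\R^{2m}$ define
\[
q(\xi)=\sum_j(u^TS_ju-v^TS_jv)^2+2(\|u\|^2-\|v\|^2)\,u^Tv.
\]
This is a sum of products of traceless quadratic forms in $\xi$.

\emph{Step 1: a subspace with Gaussian moments.}
We construct $B\in\{-1,0,1\}^{n\times2m}$ such that a uniformly random row has $4$-wise independent entries, each equal to $1$, $0$, $-1$ with probabilities $\frac16,\frac23,\frac16$. The values of a random polynomial of degree at most three over a finite field are uniform and $4$-wise independent \cite{Jof}. A field of characteristic $2$ gives random signs, and one of characteristic $3$ gives indicators of probability $1/3$. Their products give $B$, with $n=O(m^8)$.

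Up to order four, the rows $b_i$ have the moments of a centered Gaussian vector with covariance $I/3$. Thus
\[
B^T\one=0,\qquad B^TB=\frac n3I,\qquad B^T(B\xi)^2=0,\qquad\sum_i(B\xi)_i^4=\frac3n\|B\xi\|^4.
\]
Let $Y$ be the orthogonal complement of the range of $B$ in $\one^\perp$, and let $\varsigma(\xi)$ be the projection of $(B\xi)^2$ onto $Y$. Then $\|\varsigma(\xi)\|^2=\frac2n\|B\xi\|^4$. For a traceless symmetric matrix $S$, the same moments show that the vector $\ell=\frac9{2n}(b_i^TSb_i)_i$ belongs to $Y$ and that $\ell^T\varsigma(\xi)=\xi^TS\xi$. We can therefore compute a rational symmetric operator $G$ on $Y$ with
\[
q(\xi)=\varsigma(\xi)^TG\varsigma(\xi).
\]

\emph{Step 2: the instance.}
Fix a rational $\tau>\tau_p$ such that $\mu:=(2-p)\tau<\kappa-1$. Choose a rational $\delta>0$ so small that the operator $V=(\mu^{-1}I-\delta G)^{-1}$ on $Y$ satisfies $0\prec V\preceq(\kappa-1)I$. In \eqref{family} take
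\[
K=\frac{(2-p)(1+p+2/\tau)}{8n},\qquad \pi(B\xi+w)=\tfrac12w^TVw+\epsilon\|v\|^2\quad(w\in Y),
\]
where $\epsilon\in(0,\frac12]$ is chosen below. Since $\tau$ exceeds the positive root of \eqref{root}, we have $8Kn/(1-p)^2<\mu$. On the range of $B$, the eigenvalues of $H$ lie in $[1,1+6\epsilon/n]$. Hence $I\preceq H\preceq\kappa I$. Also $\nabla f(\one)=-\one/(1-p)$, so $\bar x=\one$ gives a $\kappa$-instance.

Put $z=B\xi+w$, and give weight one to $\xi$ and weight two to $w$. We have $\sum_i(B\xi)_i^3=0$. By \eqref{Psi} and \eqref{Rjet}, the terms of $\Psi-\epsilon\|v\|^2$ of weight at most four are
\[
\tfrac12w^TVw+3a_3\varsigma(\xi)^Tw+\Big(K+\frac{3a_3(1-p)}{2n}-\frac{3a_4}n\Big)\|B\xi\|^4.
\]
By the choice of $K$, the coefficient in parentheses equals $9a_3^2/(\mu n)$, so the last term is $\frac{9a_3^2}{2\mu}\|\varsigma(\xi)\|^2$. Completing the square with $w'=w+3a_3V^{-1}\varsigma(\xi)$ gives
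\begin{equation}\label{normal}
\Psi=\epsilon\|v\|^2+\tfrac12w'^TVw'+c\,q(\xi)+E(\xi,w'),\qquad c=\tfrac92a_3^2\delta.
\end{equation}
Here $E$ is analytic, does not depend on $\epsilon$, and contains only terms of weight at least five.

Write $E(\xi,0)=E_5(\xi)+E_6(\xi)+O(\|\xi\|^7)$, with $E_j$ homogeneous of degree $j$. These forms are rational. They can be computed in polynomial time by expanding the fixed-point equation of Lemma~\ref{lem.chart} to a fixed order. Choose a rational $M$ such that $cM$ exceeds the sum of the absolute values of the coefficients of $E_6$, and set $\epsilon=\min\{\frac12,c/M\}$.

\emph{Step 3: correctness.}
Suppose that \eqref{system} has no nonzero solution. Then $q(u,0)$ is a positive definite form, and Young's inequality gives $q(u,v)\ge c_1\|u\|^4-c_2\|v\|^4$ with $c_1>0$. Near the origin, the sum of the first three terms of \eqref{normal} is thus at least a positive multiple of $\|\xi\|^4+\|w'\|^2$, whereas $E=O((\|\xi\|^4+\|w'\|^2)^{5/4})$. By Lemma~\ref{lem.reduce}, $\one$ is a minimizer of order four, and so of every order $k\ge4$.

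Suppose instead that a unit vector $u$ solves \eqref{system}. Along the curve $\xi=(tu,-Mt^3u)$, $w'=0$, we have
\[
\Psi=E_5(u,0)\,t^5+\big(\epsilon M^2-2cM+E_6(u,0)\big)t^6+O(t^7).
\]
The coefficient of $t^6$ is negative, and the sign of $t$ can be chosen to make the first term nonpositive. So $\one$ is not a local minimizer.

(b) Take $l=1$ and $S_1=I$. Then $\one$ is a local minimizer. Here $D=I$ and $W=\nabla^2\pi$ on $T=\one^\perp$, so the corank is $m$.
\end{proof}

\section{Complexity of finding a local minimizer}

Theorem~\ref{thm.hard} concerns one given point, and an algorithm might avoid that point by moving to another support. In this section we first exclude all such escapes, and then prove NP-hardness.

\subsection{Instances with prescribed KKT points}

\begin{lemma}\label{lem.local}
There is $K_0$, depending only on $p$, with the following property. Suppose that in \eqref{family}
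\[
K\ge K_0,\qquad\|\nabla\pi(0)\|\le1/K,\qquad\|\nabla^2\pi\|\le\tfrac14n^{-1/p},
\]
and let $0\le\epsilon\le1/K$. Then every $\epsilon$-KKT point equals $x(z)$ for some $z$ with $\|z\|^2\le2/K<r_0^2$ and $\|\nabla\Psi(z)\|\le2\epsilon$.
\end{lemma}
\begin{proof}
Let $x=\one+h$ be an $\epsilon$-KKT point. With $\nu=(1-8Ks)/(1-p)$,
\[
\nabla f(x)=h-\nu\one+\nabla\pi(z).
\]
Suppose that $x$ is an interior point, so that $\|\nabla f(x)\|\le1/K$. Projecting onto $\one^\perp$ gives $\|z\|\le3/K$, and averaging the entries gives $s=(1+O(1/K))/(8K)$. Then $\|h\|=O(1/K)$, and $\sum_i\chi(h_i)=O(K^{-2})<s$ for large $K$. By \eqref{phis}, $x$ is infeasible, a contradiction. Hence $x\in\partial\Theta$.

Since $\|z\|\le\|x\|\le n^{1/p}$, we have $\|\nabla\pi(z)\|+\epsilon\le\frac12$. The $\epsilon$-KKT condition, in which $y\ge0$, therefore gives
\[
h_i\le\nu+\tfrac12\ \text{ if }x_i>0,\qquad h_i\ge\nu-\tfrac12\ \text{ if }x_i<0.
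\]
If $\nu<-\frac12$, then $s>0$, so some $h_i$ is positive, contrary to the first inequality. Thus $\nu\ge-\frac12$. The second inequality now shows that $x$ has no negative entry, and the definition of $\nu$ shows that $s\le3/(16K)$.

By \eqref{phis}, $s=\sum_i\chi(h_i)$. Since $\chi''(t)=(1+t)^{p-2}$, we have $\chi(t)\ge\frac18\min\{t^2,1\}$. For large $K$ it follows that $\|h\|^2\le8s\le2/K$, and so $x=x(z)$. The derivative of $x(z)$ has norm at most $2$, and its range is orthogonal to $N_\Theta(x)$. Hence $\|\nabla\Psi(z)\|\le2\epsilon$.
\end{proof}

From now on $\xi=(u,v)\in\R^m\times\R^{m\times m}$, with the Frobenius norm on $v$. For a rational quadratic polynomial $Q$ and rational numbers $\beta>0$ and $t\in(0,1]$, consider the model
\begin{equation}\label{model}
\Phi(\xi)=Q(\xi)+2u^Tvu+\beta\varrho^2,\qquad\varrho=\|u\|^2+\gamma\|v\|^2,\qquad\gamma=\frac{t^2}{2m}.
\end{equation}
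The next result transfers this model to \eqref{P2}, with errors that vanish to high order at $\xi=0$.

\begin{proposition}\label{prop.embed}
There is a constant $c=c(p)$ with the following property. Let $\eta\in(0,1]$, and let the integer $\Lambda\ge2$ bound $m$, $\beta$, $1/\beta$, $1/t$, $1/\eta$ and the absolute values of the coefficients of $Q$. In time polynomial in the bit size of these data, one can construct an instance of \eqref{P2} with $n=\theta=4m^2$ and $\frac12I\preceq H\preceq\Lambda^cI$, and an affine map $\Xi$ with Lipschitz constant at most $\Lambda^c$, such that the following hold for $\xi=\Xi(x)$.
\begin{enumerate}
\item[(a)] If $x$ is an $\epsilon$-KKT point and $\epsilon\le\Lambda^{-c}$, then $\|\nabla\Phi(\xi)\|\le\eta\|\xi\|^3+\Lambda^c\epsilon$.
\item[(b)] If $x$ is a local minimizer, then $\nabla^2\Phi(\xi)\succeq-\eta\|\xi\|^2I$.
\item[(c)] If $x$ is a local minimizer and $\xi=0$, then $\Phi(\xi')\ge\Phi(0)-\eta\|\xi'\|^4$ for all small $\xi'$.
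\end{enumerate}
\end{proposition}
\begin{proof}
Index the coordinates of $\R^n$ by $(i,j,\sigma,\sigma')$, where $1\le i,j\le m$ and $\sigma,\sigma'\in\{-1,1\}$. Define $\zeta=J\xi$ by
\[
\zeta_{ij\sigma\sigma'}=\sigma u_i+\sigma'u_j+\sigma\sigma'tv_{ij}.
\]
Summing over the signs gives
\[
\one^T\zeta=0,\qquad\|\zeta\|^2=8m\varrho,\qquad\one^T\zeta^3=24t\,u^Tvu.
\]
Hence $12t\,\Phi(\xi)=\hat\Phi(J\xi)$, where, on the range $L$ of $J$,
\[
\hat\Phi(\zeta)=\hat Q(\zeta)+\one^T\zeta^3+\hat\beta\|\zeta\|^4
\]
for a quadratic polynomial $\hat Q$ and a number $\hat\beta>0$. The quantities $\|J\|$, $\|J^{-1}\|$, $\hat\beta$, $1/\hat\beta$ and the coefficients of $\hat Q$ are bounded by a fixed power of $\Lambda$.

We use a large parameter $M$ and a small parameter $\omega$. The symbol $\lesssim$ hides a fixed power of $\Lambda$ that is independent of both. Write $z=\zeta+w$ with $\zeta\in L$ and $w\in\one^\perp\cap L^\perp$. In \eqref{family} take
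\[
K=a_3\hat\beta/\omega,\qquad\pi(\omega z)=a_3\omega^3\big(\hat Q(\zeta)+M^2\|w\|^2\big).
\]
By \eqref{Psi},
\[
\tilde\Psi(z):=\frac{\Psi(\omega z)}{a_3\omega^3}=\hat\Phi(\zeta)+M^2\|w\|^2+\Delta(z)+\tilde R(z),
\]
where $\tilde R(z)=R(\omega z)/(a_3\omega^3)$ and
\[
\Delta(z)=\one^T(z^3-\zeta^3)+\hat\beta\big(2\|\zeta\|^2\|w\|^2+\|w\|^4\big).
\]
On the ball $\|\omega z\|^2\le2/K$, the estimate \eqref{Rbound} gives $\|\nabla^j\tilde R(z)\|\lesssim\sqrt\omega\,\|z\|^{4-j}$. We take for $M$ a sufficiently large fixed power of $\Lambda$, and then for $1/\omega$ a sufficiently larger one. Then Lemma~\ref{lem.local} applies, $H$ has the stated bounds, and on that ball
\begin{equation}\label{Rtilde}
\|\nabla^j\tilde R(z)\|\le\|z\|^{4-j}/M,\qquad j=0,1,2.
\end{equation}
Let $\Xi(x)=\omega^{-1}J^{-1}P_L(x-\one)$, where $P_L$ is the orthogonal projection onto $L$.

(a) By Lemma~\ref{lem.local}, $x=x(\omega z)$ for some $z$ in the ball, with $J\xi=\zeta$ and
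\[
\|\nabla\tilde\Psi(z)\|\le\epsilon':=2\epsilon/(a_3\omega^2).
\]
For large $c$ we have $\epsilon'\le1$. The $w$-component of this inequality gives
\[
(2M^2+4\hat\beta\|z\|^2)\|w\|\le3\|z\|^2+\|z\|^3/M+\epsilon'.
\]
Consequently,
\begin{equation}\label{wsmall}
\|w\|\lesssim\frac{\|z\|^2}{M(M+\|z\|)}+\frac{\epsilon'}{(M+\|z\|)^2}
\le\frac{\min\{\|z\|,\|z\|^2\}}M+\frac{\epsilon'}{1+\|z\|}.
\end{equation}
For large $M$ this implies
\[
\|z\|\lesssim\|\zeta\|+\epsilon',\qquad\|w\|+\|w\|^2\lesssim\frac{\|z\|^2}M+\frac{\epsilon'}{1+\|z\|}.
\]
Direct differentiation gives
\begin{equation}\label{Delta}
\|\nabla_\zeta\Delta\|\lesssim\|z\|(\|w\|+\|w\|^2),\qquad\|\nabla^2_{\zeta\zeta}\Delta\|\lesssim\|w\|+\|w\|^2.
\end{equation}
The $\zeta$-component now yields $\|\nabla\hat\Phi(\zeta)\|\lesssim\|\zeta\|^3/M+\epsilon'$. This is (a) when $M$ and $c$ are large.

(b) Here $\epsilon'=0$, and $z$ is a local minimizer of $\tilde\Psi$, so $\nabla^2_{\zeta\zeta}\tilde\Psi(z)\succeq0$. By \eqref{Rtilde}--\eqref{Delta}, we have $\|\nabla^2_{\zeta\zeta}\tilde\Psi(z)-\nabla^2\hat\Phi(\zeta)\|\lesssim\|\zeta\|^2/M$.

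(c) If $\zeta=0$ and $\epsilon'=0$, then $z=0$. So $0$ is a local minimizer of $\hat\Phi+\tilde R$ on $L$, and \eqref{Rtilde} applies.
\end{proof}

\subsection{NP-hardness}

As in Ahmadi and Zhang \cite{AZ}, we arrange that either a distinguished point accounts for all local minimizers, or all of them stay away from it. We use the Motzkin--Straus program \cite{MS} with Bomze's diagonal term \cite{Bom}, and Nesterov's passage from a quartic to a cubic \cite{Nes}. The weighted Euler derivative
\[
\mathcal E\Phi=\tfrac14\big(\langle u,\nabla_u\Phi\rangle+2\langle v,\nabla_v\Phi\rangle\big)
\]
will be used twice. It satisfies
\begin{equation}\label{euler}
\mathcal E\Phi\le\tfrac12\|\xi\|\,\|\nabla\Phi\|,\qquad\mathcal E(\varrho^2)=\varrho(\|u\|^2+2\gamma\|v\|^2)\ge\varrho^2,
\end{equation}
and it leaves $v_{ij}^2$ and $u^Tvu$ unchanged.

\begin{theorem}\label{thm.np}
Fix $\alpha>0$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds a point within Euclidean distance $1$ of a local minimizer of \eqref{P2}. This holds even if $H\succ0$, $\cond(H)\le n^\alpha$ and $\theta\le n^\alpha$.
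\end{theorem}
\begin{proof}
We decide whether a graph on $m$ vertices has a clique of size $k$, where $2\le k\le m$. Put $G_{ii}=2$. For $i\ne j$, put $G_{ij}=3$ if $i$ and $j$ are adjacent, and $G_{ij}=1$ otherwise.

For nonadjacent $i\ne j$, the form $\zeta^TG\zeta$ is strictly convex along $e_i-e_j$. Its maximizers on the unit simplex are therefore supported on cliques, where the form equals $3-\|\zeta\|^2$. So its maximum is $3-1/k^*$, with $k^*$ the clique number. Let
\[
\beta=3-\frac2{2k-1},\qquad\mu=\frac1{2m^2}.
\]
Then $|\beta-(3-1/j)|\ge\mu$ for every integer $j\ge1$. Apply Proposition~\ref{prop.embed} with $Q=\sum_{i,j}v_{ij}^2/G_{ij}$ and $t=1$. Below, $O(\cdot)$ hides factors polynomial in $m$ and independent of $\eta$, and $\eta$ is a sufficiently small inverse polynomial in $m$. Let $x$ be any local minimizer, and let $\xi=\Xi(x)$.

\emph{Case 1: $k^*<k$. We show that $\xi=0$.}
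We have
\[
Q+2u^Tvu\ge-\sum_{i,j}G_{ij}u_i^2u_j^2\ge-(\beta-\mu)\|u\|^4.
\]
By \eqref{euler} and part (a) of the proposition,
\[
\mu\gamma^2\|\xi\|^4\le\mu\varrho^2\le\mathcal E\Phi\le\tfrac12\eta\|\xi\|^4.
\]
Hence $\xi=0$.

\emph{Case 2: $k^*\ge k$. We show that $\|\xi\|>\eta$.}
Let $u'$ equal $r/\sqrt k$ on a clique of size $k$ and zero elsewhere, and let $v'_{ij}=-G_{ij}u'_iu'_j$. Then $\Phi(u',v')\le-\mu r^4+O(r^6)$ as $r\to0$. Part (c) therefore excludes $\xi=0$.

Suppose that $0<\|\xi\|\le\eta$. The $v$-component of part (a) gives $v_{ij}=-G_{ij}u_iu_j+O(\|\xi\|^3)$. In particular, $r:=\|u\|\ge\|\xi\|/2$. Put $\hat u=u/r$ and $\zeta=\hat u^2$, a point of the unit simplex. Then
\[
v_{ij}=r^2\big(-G_{ij}\hat u_i\hat u_j+O(\eta)\big),\qquad\varrho=r^2(1+O(\eta)).
\]
Since $\nabla_u\Phi=2(v+v^T)u+4\beta\varrho u$, the $u$-component gives $\hat u_i(\beta-(G\zeta)_i)=O(\eta)$. On the nonempty set $S=\{i\mid|\hat u_i|\ge\eta^{1/4}\}$ we obtain
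\begin{equation}\label{onS}
\beta-(G\zeta)_i=O(\eta^{3/4}).
\end{equation}

For $d\in\R^m$, let $\dot v_{ij}=-G_{ij}(u_id_j+d_iu_j)$. The second derivative of $\Phi$ along $(d,\dot v)$ is
\[
-2\sum_{i,j}G_{ij}(u_id_j+d_iu_j)^2+4d^Tvd+8\beta\big(u^Td+\gamma\langle v,\dot v\rangle\big)^2+4\beta\varrho\big(\|d\|^2+\gamma\|\dot v\|^2\big).
\]
Dividing by $4r^2$ and using part (b), we get
\begin{equation}\label{second}
\sum_id_i^2\big(\beta-(G\zeta)_i\big)-2\sum_{i,j}G_{ij}\hat u_id_i\hat u_jd_j+2\beta(\hat u^Td)^2\ge-O(\eta)\|d\|^2.
\end{equation}
If distinct $i,j\in S$ are nonadjacent, take $d=e_i/\hat u_i-e_j/\hat u_j$. Then $\hat u^Td=0$ and $\|d\|^2\le2\eta^{-1/2}$. By \eqref{onS}, inequality \eqref{second} reads $-4\ge-O(\eta^{1/4})$, which is false.

Thus $S$ is a clique, and $(G\zeta)_i=3-\zeta_i+O(\eta^{1/2})$ for $i\in S$. Averaging \eqref{onS} over $S$ gives $\beta=3-1/|S|+O(\eta^{1/2})$. This contradicts the choice of $\beta$ and completes Case 2.

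Any point within distance $\eta\Lambda^{-c}/3$ of a local minimizer distinguishes the two cases, and $\Lambda$ is polynomial in $m$. Dilate the variables by a polynomially bounded integer $N$, with $N^p$ an integer, so that this distance becomes at least $1$. Finally, append polynomially many variables, each contributing a term $\frac12\lambda_0x_i^2$ to $f$, where $\lambda_0$ is a diagonal entry of $H$. This leaves $\cond(H)$ and $\theta$ unchanged and makes both at most $n^\alpha$. At a local minimizer the new variables vanish, and the old ones form a local minimizer of the previous instance.
\end{proof}

\section{Complexity of finding a KKT point}

We finally show that even the first-order conditions are hard to satisfy to high accuracy. The first step replaces box constraints by chains of repeated squarings. A reduction of this kind, from box-constrained quadratic programs to unconstrained quartics, is due to Kroer, Mehta and Nan \cite{KMN}. We prove the version that we need.

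\begin{lemma}\label{lem.chain}
From an instance of the problem in \textup{(F3)}, one can construct in polynomial time a polynomial $q$ of degree four on $\R^m$, with quartic part $\frac14\sum_iu_i^4$, that has the following property. Given a rational $R_1\ge1$, one can compute $\epsilon_1>0$ in polynomial time such that every rational $u$ with $\|u\|\le R_1$ and $\|\nabla q(u)\|\le\epsilon_1$ can be rounded to a solution of the instance.
\end{lemma}
\begin{proof}
Scale $g$ and $\delta$ so that $\delta\le1$ and the absolute values of the coefficients of $g$ sum to at most $\frac12$. Then $\|\nabla g(w)\|_\infty\le\max\{1,\|w\|_\infty\}$, and $\nabla g$ is $1$-Lipschitz in the maximum norm. Let $\sigma=\delta/6$. Choose $l\ge2$ with $l=O(\log(1/\sigma))$ and $4^l(1-\sigma)^{2^l}\le\sigma^2/2$. In the variables $u_{ij}$, $1\le i\le N$, $0\le j<l$, define
\[
q(u)=\frac\sigma4\,g(u_{10},\dots,u_{N0})+\frac14\sum_{i,j}r_{ij}^2,\qquad r_{ij}=u_{ij}^2-u_{i,j+1},\qquad u_{il}:=0.
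\]
Put $\epsilon_2=16^{-l}\sigma^2/4$ and $\epsilon_1=(2R_1)^{-l}\epsilon_2$. Fix $i$ and drop it from the variables. The bound on $\nabla q$ gives
\begin{equation}\label{chain}
\big|\tfrac\sigma4\nabla_ig+u_0r_0\big|\le\epsilon_1,\qquad|r_{j-1}-2u_jr_j|\le2\epsilon_1\quad(1\le j<l).
\end{equation}
We prove three claims.

(i) \emph{All $r_j\ge-\epsilon_2$.} We have $r_{l-1}\ge0$. If $u_j\le0$, then $r_{j-1}\ge0$ by definition. Otherwise $r_{j-1}\ge2R_1\min\{r_j,0\}-2\epsilon_1$. Backward induction gives the claim.

(ii) \emph{If $|u_0|\le1-\sigma$, then $|r_0|\le\sigma^2$.} If $j\ge1$ and $u_j<0$, then $|u_j|\le r_{j-1}\le2|u_j|\epsilon_2+2\epsilon_1$, so $|u_j|\le\epsilon_2$. Together with (i), this gives $|u_j|\le u_{j-1}^2+\epsilon_2$ for all $j\ge1$. By induction,
\[
|u_j|\le(1-\sigma)^{2^j}+4^j\epsilon_2\le2,\qquad r_{l-1}\le(1-\sigma)^{2^l}+4^l\epsilon_2.
\]
Now \eqref{chain} gives $|r_0|\le4^l(r_{l-1}+\epsilon_1)\le\sigma^2$.

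(iii) \emph{If $|u_0|\ge1+\sigma$, then $r_0>\sigma/2$.} Suppose that $|u_j|\ge1+\sigma$ and $r_j\le\sigma/2$. Then $u_{j+1}=u_j^2-r_j\ge1+\sigma$, and if $j+1<l$, \eqref{chain} gives $r_{j+1}\le\sigma/2$. Starting from $j=0$, this would contradict $u_l=0$.

Consider the index $i$ with the largest $|u_{i0}|$. If $|u_{i0}|\ge1+\sigma$, then (iii) and \eqref{chain} give $\frac\sigma2|u_{i0}|<\frac\sigma4|u_{i0}|+\epsilon_1$, which is false. So all $|u_{i0}|<1+\sigma$.

If $|u_{i0}|\le1-\sigma$, set $w_i=u_{i0}$; here (ii) and \eqref{chain} give $|\nabla_ig|\le5\sigma$. Otherwise set $w_i=\sign(u_{i0})$; here (i) and \eqref{chain} give $w_i\nabla_ig\le5\sigma$. Moving to $w$ changes each partial derivative by at most $\sigma$, so $w$ is a solution.
\end{proof}

\begin{theorem}\label{thm.cls}
Given an instance of \eqref{P2} with $H\succ0$ and a number $\epsilon>0$ in binary, it is CLS-hard to find a point within distance $\epsilon$ of an $\epsilon$-KKT point.
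\end{theorem}
\begin{proof}
Let $q=\frac14\sum_iu_i^4+q_3+q_2$ be the polynomial of Lemma~\ref{lem.chain}, where $q_3$ is a cubic form and $\deg q_2\le2$. Put $G_{ii}=\frac34$, and $G_{ij}=1$ for $i\ne j$. Choose linear forms $\ell_{ij}$ with $q_3(u)=-2\sum_{i,j}G_{ij}\ell_{ij}(u)u_iu_j$. In \eqref{model} take $\beta=1$ and
\[
Q(u,v)=q_2(u)+\sum_{i,j}\frac{(v_{ij}+G_{ij}\ell_{ij}(u))^2}{G_{ij}}.
\]
Expanding the squares shows that
\begin{equation}\label{lift}
\Phi(\xi)=q(u)+\sum_{i,j}\frac{\big(v_{ij}+G_{ij}\ell_{ij}(u)+G_{ij}u_iu_j\big)^2}{G_{ij}}+\big(\varrho^2-\|u\|^4\big).
\end{equation}
The parameter $t$ is chosen below. Apply Proposition~\ref{prop.embed} with $\eta=\gamma^2/(24m)$, and set $\epsilon=\eta\Lambda^{-c}$. If $x$ is an $\epsilon$-KKT point, then $\xi=\Xi(x)$ satisfies
\begin{equation}\label{approx}
\|\nabla\Phi(\xi)\|\le\eta(\|\xi\|^3+1).
\end{equation}
In what follows, $C_1$, $C_2$ and $R_0$ are computable from $q$ in polynomial time and do not depend on $t$.

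We first bound $\xi$. We have
\[
\sum_{i,j}\frac{v_{ij}^2}{G_{ij}}+2u^Tvu+\|u\|^4=\frac14\sum_iu_i^4+\sum_{i,j}\frac{(v_{ij}+G_{ij}u_iu_j)^2}{G_{ij}}\ge\frac{\|u\|^4+\|v\|^2}{12m}.
\]
Using \eqref{euler} and $\varrho^2\ge\|u\|^4+\gamma^2\|v\|^4$, we get
\[
\mathcal E\Phi\ge\frac{\|u\|^4+\|v\|^2}{12m}+\gamma^2\|v\|^4-C_1\big(1+\|u\|^2+\|u\|\|v\|\big).
\]
On the other hand, \eqref{euler} and \eqref{approx} give $\mathcal E\Phi\le\eta(\|u\|^4+\|v\|^4)+\|\xi\|$. Hence
\[
\frac{\|u\|^4+\|v\|^2}{24m}\le C_1\big(1+\|u\|^2+\|u\|\|v\|\big)+\|\xi\|,
\]
and Young's inequality yields a bound $\|\xi\|\le R_0$.

On this ball, the gradient of the last term of \eqref{lift} and the right side of \eqref{approx} are both $O(\gamma)$, with constants of the same kind. The $v$-component of \eqref{approx} then shows that each expression squared in the sum in \eqref{lift} is $O(\gamma)$. The $u$-component gives $\nabla q(u)=O(\gamma)$.

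If $\|x'-x\|\le\epsilon$, then $(u',v')=\Xi(x')$ is within distance $\eta$ of $\xi$. Therefore $\|u'\|\le R_0+1$ and $\|\nabla q(u')\|\le C_2\gamma$. Take $\epsilon_1$ from Lemma~\ref{lem.chain} with $R_1=R_0+1$, and choose $t$ so that $C_2\gamma\le\epsilon_1$. All parameters have polynomial bit size, and $u'$ can be rounded to a solution of the problem in (F3).
\end{proof}

Consequently, unless every problem in CLS is solvable in polynomial time, no method reaches the KKT conditions of \cite{WGWL} for \eqref{P2} to accuracy $\epsilon$ in time polynomial in the input size and $\log(1/\epsilon)$. This holds even though the objective is a strongly convex quadratic and, by Lemma~\ref{lem.local}, the constraint is smooth with a nonzero gradient at every KKT point of the hard instances.

\end{document}
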